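# Rate Distortion For ReLU Networks: From Water-Filling To Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate distortion function of a model is the least number of bits per weight that preserves its output up to a given error. For a linear model with independent Gaussian weights it is given by weighted water-filling. It is natural to look for a comparable formula for neural networks.

We show that in general no such formula can be evaluated. We consider one-hidden-layer ReLU networks with i.i.d. Gaussian hidden weights and equal output weights, under squared error, on data from a finite mixture of centered Gaussians. The decoder is unrestricted, the width tends to infinity, and the input dimension grows faster than the width. We express the limiting rate distortion function as an optimization over matrices. We then prove that, for a small absolute constant $c>0$, no algorithm approximates it to within $c$ bits per weight from a description of the mixture. This holds even when every covariance matrix is diagonal except one, which has $2\times2$ blocks. In contrast, the limit is computable when all covariances are diagonal, and weighted water-filling is always within $0.74$ bits per weight of it.

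## 1 Introduction

Large neural networks are routinely pruned and quantized before they are deployed (LeCun et al., 1990; Han et al., 2015). Each compression algorithm gives an upper bound on the number of bits that a model needs. To know how much room is left for improvement, one also needs the optimum.

Gao et al. (2018) formulated this optimum as a rate distortion function. The source is the weight vector, and distortion is measured between the outputs of the original and compressed models. They evaluated the function for linear regression and extracted two "golden rules" from the solution. They then studied the rules for a ReLU unit with Gaussian input of diagonal covariance. This leaves a basic question: given the architecture, the law of the weights and the law of the data, can the compression limit of a nonlinear network be calculated?

We answer this question in the negative for a model close to theirs. We replace one ReLU unit by a sum of many, and one Gaussian input law by a finite mixture of Gaussians. The weights are i.i.d. standard Gaussian. We allow any decoder, and take the input dimension much larger than the width.

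Our contribution has two parts. First, we reduce the wide limit of the rate distortion function to an optimization over covariance matrices of Gaussian test channels. Second, we show that this optimization can simulate two players who share quantum entanglement, although the compression problem is entirely classical. A compressor may describe different groups of input coordinates in different orthonormal bases of the hidden layer, and these bases act as incompatible measurements. Using the theorem MIP\*=RE, we conclude that approximating the limit to a fixed accuracy is as hard as the halting problem.

This is a worst-case statement. The accuracy is a very small absolute constant, and the hard mixtures grow with the Turing machine they encode.

The paper proceeds as follows.

- Section 2 discusses earlier work.
- Section 3 recalls the linear theory and defines the problem for ReLU networks.
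- Section 4 gives matching lower and upper bounds, compares the limit with water-filling, and solves the diagonal case.
- Section 5 shows that the limit is uncomputable, and that no computable width is guaranteed to approach it.

The longer proofs are in the appendices.

## 2 Related work on model compression and undecidability

Information-theoretic limits for model compression have mostly been derived for a linear layer or a surrogate distortion. Besides Gao et al. (2018), Isik et al. (2022) justify pruning through a bound on the output perturbation. Lifar et al. (2026) approach the water-filling limit of a linear layer, and Birnick and Saab (2026) treat Kronecker-factored Hessians. Mao and Zhang (2024) bound the rate distortion function of a Wishart matrix from below. For nonlinear networks, Amani et al. (2022) study reducing the number of neurons, and El Cheairi et al. (2025) give pruning and quantization guarantees.

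Several limits in information theory are known to be undecidable. Examples include channels with memory (Elkouss and Pérez-García, 2018) and network coding (Li, 2023). Leditzky et al. (2020) embedded nonlocal games in multiple access channels. The closest result to ours is the recent uncomputability of Gaussian network capacity (arXiv:2612.51166), which also draws on nonlocal games. Our problem has one encoder, one decoder and no side information. We know of no earlier undecidability result for the rate distortion function of a model.

Our source of hardness is MIP\*=RE (Ji et al., 2020), in the constant-answer form of Dong et al. (2024). We also borrow three familiar ideas. Matrix overlaps are the usual order parameters for committee machines (Aubin et al., 2018). Hermite expansions of the ReLU loss appear in Ge et al. (2017) and Gao et al. (2018). Fixing a degenerate set of optimizers by strong local terms, and then selecting among them by weak couplings, is standard in Hamiltonian complexity (Kempe et al., 2006).

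## 3 Rate distortion theory for ReLU networks

Logarithms are natural, and rates are in nats unless stated otherwise.

### 3.1 Review of the linear model

Let $f_w(x)=w^Tx$ with $w\sim\mathcal N(0,I_k)$, and let the centered data have covariance $\Sigma$ with eigenvalues $\lambda_1,\dots,\lambda_k$. The rate distortion function per weight is the weighted water-filling value (Gao et al., 2018)

$$R_{\rm wf}(D;\Sigma)=\min\Big\{\frac1{2k}\sum_{s=1}^k\log\frac1{D_s}\ :\ 0<D_s\le1,\ \sum_s\lambda_sD_s\le D\Big\}.$$

### 3.2 The ReLU model

**Model.** The input consists of $k$ blocks of $d$ coordinates. The network is

$$f_W(x)=\frac1{\sqrt n}\sum_{i=1}^n{\rm ReLU}(w_i^Tx),\qquad w_1,\dots,w_n\ \text{i.i.d. }\mathcal N(0,I_{kd}).$$

With this scaling, the variance of $f_W(x)$ does not depend on $n$.

**Data.** A *data law* $\mu$ is a finite list of pairs $(\mu_e,\Sigma_e)$. The $\mu_e$ are positive rationals with sum one. Each $\Sigma_e$ is a rational positive semidefinite $k\times k$ matrix of trace one. The input is

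$$X\sim\sum_e\mu_e\,\mathcal N(0,\Sigma_e\otimes I_d/d).$$

The list, including $k$, stays fixed as $n$ and $d$ grow.

**Distortion.** A compressor is a conditional law of a function $\hat f\in L^2(P_X)$ given $W$. Its distortion is $\mathbb E(f_W(X)-\hat f(X))^2$, where $X$ is independent of $(W,\hat f)$.

**Rate.** The rate of a compressor is $I(W;\hat f)/(nkd)$. With shared randomness, a single network can be encoded with expected length $I+O(\log(I+2))$, where $I=I(W;\hat f)$ (Li and El Gamal, 2018). So this rate also describes one-time compression.

**Definition 1.** For $D>0$, $R_{n,d}(D)$ is the infimum of the rates of compressors with distortion at most $D$.

Gao et al. require $\hat f$ to have the architecture of $f_W$. We allow any decoder, so that only the number of bits is constrained. Our lower bound holds for both definitions. Our achievability and uncomputability results are for Definition 1.

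## 4 Lower bound and achievability for wide networks

For standard Gaussians $z,z'$ with correlation $\rho$, define (see Cho and Saul, 2009)

$$K(\rho)=\tfrac14{\rm Cov}(|z|,|z'|)=\frac{\rho\arcsin\rho+\sqrt{1-\rho^2}-1}{2\pi}.$$

This is the ReLU kernel without its constant and linear terms. For an $n\times n$ matrix $Z$, put $\mathcal K(Z)=\frac1n\sum_{i,j}K(Z_{ij})$.

At width $n$ we write $\tau(Z)=\frac1n{\rm tr}\,Z$ and $\|Z\|^2=\tau(Z^TZ)$. We keep the same factor $1/n$ for matrices made of several $n\times n$ blocks.

**Definition 2.** An *overlap of width $n$* is a symmetric $kn\times kn$ matrix $Q$ with $0\preceq Q\prec I$. Denote its $n\times n$ blocks by $Q_{ss'}$, and let $Q[\Sigma]=\sum_{s,s'}\Sigma_{ss'}Q_{ss'}$. Set

$$\mathsf R(Q)=-\frac1{2kn}\log\det(I-Q),\qquad \mathsf D(Q)=K(1)-\sum_e\mu_e\,\mathcal K(Q[\Sigma_e]),$$

$$R(D)=\inf\{\mathsf R(Q):\ Q\text{ is an overlap of any width and }\mathsf D(Q)\le D\}.$$

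Diagonalizing $\Sigma_e$ shows that $0\preceq Q[\Sigma_e]\prec I$, so these quantities are well defined.

### 4.1 Lower bound

**Theorem 1.** Fix a data law, $D>0$ and $\varepsilon\in(0,1)$. There is $\kappa$ such that the following holds for all $n\ge1$ and $d\ge\kappa n$. For every compressor with distortion at most $D$ and finite rate $\rho$, there is a random overlap $Q$ of width $n$ with

$$\mathbb E\,\mathsf D(Q)\le D+\varepsilon,\qquad(1-\varepsilon)\,\mathbb E\,\mathsf R(Q)\le\rho+\varepsilon.$$

The proof extracts from $\hat f$ a subspace of $\mathbb R^d$ of dimension $O(n)$ that carries almost all of its correlation with the nonlinear part of $f_W$. The overlap measures how much of the weights lies in this subspace.

### 4.2 Achievability

**Theorem 2.** For every data law, $R$ is convex and continuous on $(0,\infty)$. For every $D>0$,

$$R_{n,d}(D)\to R(D)\qquad\text{as }n\to\infty\text{ and }d/n\to\infty.$$

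The compressor sends $\sum_iw_i$ accurately, at vanishing rate. It sends the weights through a Gaussian test channel whose output has covariance $Q$, and decodes by conditional expectation. The channel's error is independent of its output, as in the first golden rule of Gao et al. The difficulty lies in choosing $Q$.

### 4.3 What can be computed

**Theorem 3.** For every data law and $D>0$, with $\bar\Sigma=\sum_e\mu_e\Sigma_e$,

$$R_{\rm wf}(4D;\bar\Sigma)-\frac12\log\frac{\pi}{\pi-2}\ \le\ R(D)\ \le\ R_{\rm wf}(4D;\bar\Sigma).$$

The two sides differ by less than $0.74$ bits.

**Theorem 4.** If every $\Sigma_e$ is diagonal, then

$$R(D)=\inf\Big\{\mathbb E\,\frac1{2k}\sum_s\log\frac1{1-q_s}\ :\ K(1)-\mathbb E\sum_e\mu_eK\Big(\sum_s(\Sigma_e)_{ss}\,q_s\Big)\le D\Big\},$$

where $q$ ranges over finitely supported random vectors in $[0,1)^k$. For such data laws and rational $D>0$, $R(D)$ can be computed to any accuracy.

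Theorems 1–4 are proved in Appendix A.

## 5 Uncomputability of the rate distortion function

Our main result shows that the computability in Theorem 4 fails once a single covariance is allowed $2\times2$ blocks.

**Theorem 5.** There are an absolute constant $c>0$ and an algorithm that maps each Turing machine $M$ to a data law and rationals $D,r>0$ such that:

1. if $M$ halts, then $R(D)\le r$;
2. if $M$ does not halt, then $R(D)\ge r+c$.

One covariance in the data law is block diagonal with blocks of size at most two, and all the others are diagonal. In particular, no algorithm approximates $R(D)$ to within $c/3$ from the data law and $D$.

### 5.1 Matrix spin systems

A *spin system* on $m$ sites consists of a rational symmetric matrix $J$ with zero diagonal and a rational vector $h$, such that $|h_u|+\sum_v|J_{uv}|\le1$ for each site $u$. A *spin of size $n$* is a real symmetric $n\times n$ matrix $S$ with $S^2=I$. Define

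$$\mathcal H(S_1,\dots,S_m)=\frac1m\Big(\sum_{u,v}J_{uv}\,\tau(S_uS_v)+\sum_uh_u\,\tau(S_u)\Big)\in[-1,1].$$

Let ${\rm val}_n$ be the maximum of $\mathcal H$ over spins of size $n$. The following consequence of MIP\*=RE is derived in Appendix C.

**Lemma 1.** There are a rational $\gamma\in(0,1)$ and an algorithm that maps each Turing machine $M$ to a spin system and a rational $\mathcal H_*\in[-1,1]$ with the following property. If $M$ halts, then ${\rm val}_n\ge\mathcal H_*$ for some $n$. Otherwise ${\rm val}_n\le\mathcal H_*-\gamma$ for all $n$.

### 5.2 Simulating spins by compression

The central step is that compression of a ReLU network simulates every spin system, with a gap independent of the number of sites.

**Theorem 6.** For each rational $\gamma\in(0,1)$ there are $c>0$ and an algorithm with the following property. Given a spin system and a rational $\mathcal H_*\in[-1,1]$, it outputs a data law of the form in Theorem 5 and rationals $D,r>0$. For some $\lambda>0$ and every $n$:

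(a) if ${\rm val}_n\ge\mathcal H_*$, then some overlap $Q$ of width $n$ has $\mathsf D(Q)\le D$ and $\mathsf R(Q)\le r$;

(b) if ${\rm val}_n\le\mathcal H_*-\gamma$, then every overlap $Q$ of width $n$ has $\mathsf R(Q)\ge r+c-\lambda(\mathsf D(Q)-D)$.

Theorem 5 follows by applying Theorem 6 to the output of Lemma 1.

Here is the idea. Each site gets two input blocks, and the rate is set so that each neuron can afford to describe one linear combination of them. We tune the data so that exactly two combinations are best, $(2,1)/\sqrt5$ and $(1,2)/\sqrt5$. At low rate the quadratic Hermite term of the ReLU dominates, and that term is invariant under rotations of the hidden layer. The binary choice can therefore be made along any orthonormal basis of $\mathbb R^n$, which amounts to choosing a spin. Mixture components of small weight then couple the spins. The full proof is in Appendix B.

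### 5.3 Consequences for finite widths

**Corollary 1.** Let $g(\mu,D,r)$ be any total computable function with integer values. There is a triple $(\mu,D,r)$ with $R(D)\le r$ and

$$\liminf_{d\to\infty}R_{n,d}(D)\ge r+c\qquad\text{for every }n\le g(\mu,D,r).$$

*Proof.* Consider the instances constructed for Theorem 5. For fixed $n$, the statement ${\rm val}_n\le\mathcal H_*-\gamma$ is decidable, by Tarski's theorem on real closed fields. If it failed at some $n\le g$ for every halting machine, we could decide halting. So it holds for all $n\le g$ for some halting machine, and that machine has $R(D)\le r$.

Fix such an $n$ and any $\varepsilon\in(0,1)$. For large $d$, Theorems 1 and 6(b) show that a compressor of distortion at most $D$ has rate $\rho$ with $(\rho+\varepsilon)/(1-\varepsilon)\ge r+c-\lambda\varepsilon$. Let $\varepsilon\to0$. ∎

**Example 1.** The underlying effect appears without MIP\*=RE. Take sites $a_0,a_1,b_0,b_1$, with $J_{a_ib_j}=(-1)^{ij}/2$, no other couplings, and $h=0$. This is the Bell expression of Clauser et al. (1969), and ${\rm val}_1=1/2$. The spins

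$$S_{a_0}=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_{a_1}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad S_{b_j}=\frac{S_{a_0}+(-1)^jS_{a_1}}{\sqrt2}$$

give ${\rm val}_2\ge1/\sqrt2$. Apply Theorem 6 with $\mathcal H_*=7/10$ and $\gamma=1/5$. The bound in (b) is affine, so it extends to all direct sums of overlaps of width one. On the resulting data law, a Gaussian test channel that mixes pairs of neurons therefore strictly beats all those that treat neurons separately.

## 6 Conclusion

For wide one-hidden-layer ReLU networks with Gaussian weights and high-dimensional Gaussian mixture inputs, the compression limit exists and has an exact matrix description. It can be computed for diagonal covariances, and water-filling approximates it to within one bit per weight. In general, no algorithm approximates it to within a certain fixed constant.

The best accuracy attainable by an algorithm remains open; it lies between this constant and the gap in Theorem 3. We also do not know whether uncomputability persists for a bounded number of mixture components, or for decoders restricted to the original architecture.

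## A Lower bound and achievability

We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

### A.1 Properties of the kernel

We have $K'(\rho)=\frac1{2\pi}\arcsin\rho$ and $K''(\rho)=\frac1{2\pi}(1-\rho^2)^{-1/2}$. Hence $K(\rho)=\sum_pc_p\rho^p$, summed over even $p\ge2$, where

$$c_2=\frac1{4\pi},\qquad0<c_p\le\frac1{4\pi p(p-1)}\quad(p\ge4),\qquad\sum_ppc_p=K'(1)=\frac14.$$

Also $K(1)=(\pi-2)/(4\pi)$. In the orthonormal Hermite basis, the ReLU has coefficient $\pm\sqrt{c_p}$ in each even degree $p\ge2$.

**Lemma 2.** If $Z$ is a symmetric $n\times n$ matrix with $0\preceq Z\preceq I$, then

$$\frac{\|Z\|^2}{4\pi}\le\mathcal K(Z)\le\tau(K(Z))\le\frac1{4\pi}\Big(\|Z\|^2+\sum_{p\ge4}\frac{\tau(Z^p)}p\Big),\tag{1}$$

$$K(1)\,(1-\tau(Z))\le K(1)-\mathcal K(Z)\le\tfrac14(1-\tau(Z)).\tag{2}$$

Here $K(Z)$ means that $K$ is applied to the eigenvalues of $Z$.

*Proof.* For even $p$, Jensen's inequality for the spectral measure gives

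$$\sum_jZ_{ij}^p\le((Z^2)_{ii})^{p/2}\le(Z^p)_{ii}.$$

Together with the bounds on $c_p$, this proves (1). The left side of (2) follows because $K(\rho)\le K(1)\rho$ on $[0,1]$. For the right side, drop the nonnegative off-diagonal terms of $\mathcal K$ and use $K(\rho)\ge K(1)-(1-\rho)/4$. ∎

### A.2 Proof of Theorem 1

**Step 1: orthonormal weights.** Arrange the weights in a $kn\times d$ matrix $G$, whose row $(s,i)$ is block $s$ of $w_i$. For $d\ge kn$, put

$$U=(GG^T)^{-1/2}G,\qquad\Delta=\|G/\sqrt d-U\|_{\rm op}.$$

The extreme singular value bounds for Gaussian matrices (Davidson and Szarek, 2001) give $\mathbb E\Delta^2=O(kn/d)$. Let $u_i\in\mathbb R^k\otimes\mathbb R^d$ have the rows $(s,i)$ of $U$ as its blocks.

Fix a component $e$, and write $X=(\Sigma_e^{1/2}\otimes I)g/\sqrt d$ with $g$ standard Gaussian. Put

$$a_i=(\Sigma_e^{1/2}\otimes I)w_i/\sqrt d,\qquad b_i=(\Sigma_e^{1/2}\otimes I)u_i.$$

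Then $w_i^TX=a_i^Tg$. The Gram matrix of the $b_i$ is $(UU^T)[\Sigma_e]=I_n$. In the same way, the Gram matrix of the vectors $a_i-b_i$ is at most $\Delta^2I_n$.

Let $\tilde f_e(g)=n^{-1/2}\sum_i{\rm ReLU}(b_i^Tg)$. The gradient of $f_W-\tilde f_e$ with respect to $g$ is

$$n^{-1/2}\sum_i(a_i-b_i)\mathbb 1\{a_i^Tg>0\}+n^{-1/2}\sum_ib_i\big(\mathbb 1\{a_i^Tg>0\}-\mathbb 1\{b_i^Tg>0\}\big).$$

The first term has norm at most $\Delta$. The two indicators for neuron $i$ differ with probability $\angle(a_i,b_i)/\pi\le|a_i-b_i|\le\Delta$. The Gaussian Poincaré inequality therefore gives

$${\rm Var}_g(f_W-\tilde f_e)\le2\Delta^2+2\Delta.\tag{3}$$

**Step 2: Hermite tensors.** The degree-$p$ Hermite space is isometric to the space of symmetric $p$-tensors. For a unit vector $b$, the normalized Hermite polynomial of $b^Tg$ corresponds to $b^{\otimes p}$. So for even $p\ge2$, the degree-$p$ part of $\tilde f_e$ is $\pm\sqrt{c_p}\,T_{e,p}$, where

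$$T_{e,p}=n^{-1/2}\sum_ib_i^{\otimes p},\qquad|T_{e,p}|=1.$$

Write the corresponding part of $\hat f$ as $\pm\sqrt{c_p}\,\hat T_{e,p}$, with the same sign. Replace $\hat T_{e,p}$ by its projection onto the unit ball, which does not increase its distance to $T_{e,p}$.

Fix a cutoff $p_0$. By (3), Bessel's inequality and the triangle inequality,

$$\sum_e\mu_e\sum_{p\le p_0}c_p\,\mathbb E|T_{e,p}-\hat T_{e,p}|^2\le D':=\Big(\sqrt D+\sqrt{2\mathbb E\Delta^2+2\mathbb E\Delta}\Big)^2.\tag{4}$$

As $d/n\to\infty$, $D'\to D$ uniformly in $n$.

**Step 3: a small subspace.** Fix $\delta>0$. Flatten each $\hat T_{e,p}$ into a matrix with $d$ rows, indexed by the $\mathbb R^d$ factor of its first slot. At most $kn/\delta^2$ of its singular values exceed $\delta/\sqrt{kn}$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding left singular vectors, over all $e$ and all even $p\le p_0$.

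The projection $\Pi$ is a function of $\hat f$. Its rank is at most an even integer $\ell\le C_0n$, where $C_0$ depends only on $\mu$, $p_0$ and $\delta$. Define $Q=U\Pi U^T$, so that $0\preceq Q\preceq I$.

Drop the indices $e,p$, and let $\Pi_j$ act as $I_k\otimes\Pi$ in slot $j$. Telescoping gives

$$\langle\hat T,\,T-\Pi_1\cdots\Pi_pT\rangle=\sum_{j=1}^p\langle(I-\Pi_j)\hat T,\ \Pi_1\cdots\Pi_{j-1}T\rangle.$$

In the $j$th term, flatten both tensors along the $\mathbb R^d$ factor of slot $j$. Since $\hat T$ is symmetric, the first matrix has operator norm at most $\delta/\sqrt{kn}$. The second has Frobenius norm at most one. Its rank is at most $kn$, because its columns lie in the row space of $U$. Its nuclear norm is thus at most $\sqrt{kn}$, and the term is at most $\delta$.

Since $b_i^T(I_k\otimes\Pi)b_j=Q[\Sigma_e]_{ij}$, completing the square gives

$$|T-\hat T|^2\ge1-|\Pi_1\cdots\Pi_pT|^2-2p\delta=1-\frac1n\sum_{i,j}(Q[\Sigma_e]_{ij})^p-2p\delta.$$

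Combining this with (4),

$$\mathbb E\,\mathsf D(Q)\le D'+\frac\delta2+\sum_{p>p_0}c_p.$$

Choose $p_0$ large and $\delta$ small, and then $\kappa$ large, so that the right side is at most $D+\varepsilon$.

**Step 4: the information cost.** Increase $\kappa$ so that $\ell+kn\le\varepsilon d/2$, and set $L=(1-\varepsilon)d/2$. For a *fixed* projection $\Pi$ of rank $\ell$,

$$\det(I-U\Pi U^T)=\frac{\det(G(I-\Pi)G^T)}{\det(GG^T)}.$$

This is Wilks' statistic. It is distributed as a product of independent ${\rm Beta}(y_j,\ell/2)$ variables, with $y_j=(d-\ell-j)/2$ for $0\le j<kn$ (Anderson, 2003, Section 8.4). We have $y_j-L\ge\varepsilon d/4$. The moment of order $-L$ of the $j$th factor is therefore

$$\prod_{i=0}^{\ell/2-1}\frac{y_j+i}{y_j-L+i}\le(2/\varepsilon)^{\ell/2}.$$

Hence $\log\mathbb E\det(I-U\Pi U^T)^{-L}\le\frac{kn\ell}2\log\frac2\varepsilon$. The bound also holds for smaller ranks, since enlarging $\Pi$ decreases the determinant.

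Apply the Donsker–Varadhan inequality to the joint law of $(W,\hat f)$, with the product of its marginals as reference. Under the reference law, $\Pi$ is independent of $G$. Therefore

$$L\,\mathbb E[-\log\det(I-Q)]\le I(W;\hat f)+\frac{kn\ell}2\log\frac2\varepsilon.$$

In particular $Q\prec I$ almost surely. Dividing by $nkd$ gives

$$(1-\varepsilon)\,\mathbb E\,\mathsf R(Q)\le\rho+\frac\ell{2d}\log\frac2\varepsilon.$$

The last term is at most $\varepsilon$ for large $\kappa$. ∎

### A.3 Proof of Theorem 2

Overlaps can be combined by a direct sum over disjoint sets of neurons. Since $K(0)=0$, this averages both $\mathsf R$ and $\mathsf D$ in proportion to the widths. Thus $R$ is midpoint convex. It is nonincreasing, and the overlaps $qI$ show that it is finite. So it is convex and continuous on $(0,\infty)$.

By (2), $\mathsf D(Q)>0$ for every overlap. In Theorem 1, Jensen's inequality gives

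$$\mathbb E\,\mathsf R(Q)\ge\mathbb E\,R(\mathsf D(Q))\ge R(D+\varepsilon).$$

Letting $\varepsilon\to0$ proves $\liminf R_{n,d}(D)\ge R(D)$.

For the upper bound, fix an overlap $Q_0$ of width $n_0$ with $\mathsf D(Q_0)<D$. Let $Q$ be the direct sum of $\lfloor n/n_0\rfloor$ copies of $Q_0$, padded with zeros to width $n$. Write $G=\hat G+Z$, where $\hat G$ and $Z$ are independent and have i.i.d. Gaussian columns of covariance $Q$ and $I-Q$, respectively. Also let

$$y=n^{-1/2}\Big(\sum_iw_i+\xi\Big),$$

where $\xi$ is an independent standard Gaussian vector. Since $\hat G$ and $y$ are conditionally independent given $W$,

$$\frac{I(W;\hat G,y)}{nkd}\le\mathsf R(Q)+\frac{\log(1+n)}{2n}\to\mathsf R(Q_0).$$

Use ${\rm ReLU}(z)=(z+|z|)/2$. Put $\phi_W(x)=\frac1{2\sqrt n}\sum_i|w_i^Tx|$, and decode by

$$\hat f(x)=\tfrac12y^Tx+\mathbb E[\phi_W(x)\mid\hat G].$$

The linear part has mean squared error $1/(4n)$.

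For $x\neq0$ with blocks $x_s$, let $\Gamma(x)_{ss'}=x_s^Tx_{s'}/|x|^2$. Let $W'$ be a conditionally independent copy of $W$ given $\hat G$. Then $w_i^Tx$ and $w_j'^Tx$ are jointly Gaussian with correlation $Q[\Gamma(x)]_{ij}$. The mean squared error of the nonlinear part at $x$ is therefore

$${\rm Var}\,\phi_W(x)-{\rm Cov}(\phi_W(x),\phi_{W'}(x))=|x|^2\Big(K(1)-\frac{n_0\lfloor n/n_0\rfloor}n\,\mathcal K(Q_0[\Gamma(x)])\Big).$$

On component $e$, $|X|^2\to1$ in $L^2$ and $\Gamma(X)\to\Sigma_e$ in probability. So the distortion tends to $\mathsf D(Q_0)<D$. Taking the infimum over $Q_0$ and using continuity of $R$ finishes the proof. ∎

### A.4 Proofs of Theorems 3 and 4

For Theorem 3, put $E(Q)=\tau((I-Q)[\bar\Sigma])$. By (2),

$$K(1)E(Q)\le\mathsf D(Q)\le E(Q)/4.$$

In an eigenbasis of $\bar\Sigma$, set $D_s=1-\tau(Q_{ss})$. Then $E(Q)=\sum_s\lambda_sD_s$. Hadamard's and Jensen's inequalities give $\mathsf R(Q)\ge\frac1{2k}\sum_s\log(1/D_s)$, with equality for overlaps of width one that are diagonal in this basis. Hence

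$$R_{\rm wf}(D/K(1);\bar\Sigma)\le R(D)\le R_{\rm wf}(4D;\bar\Sigma).$$

Multiplying every $D_s$ by $4K(1)=(\pi-2)/\pi$ shows that the outer terms differ by at most $\frac12\log\frac\pi{\pi-2}$. ∎

For Theorem 4, note that each ${\rm diag}(q)$ is an overlap of width one. By convexity, $R(D)$ is at most the stated infimum.

Conversely, let $Q$ have width $n$, and let $q^{(i)}_s$ be the $i$th largest eigenvalue of $Q_{ss}$. Take $q=q^{(i)}$ with $i$ uniform. Fischer's inequality gives $\mathsf R(Q)\ge\mathbb E\,\mathsf R({\rm diag}\,q)$. By Ky Fan's inequality, the eigenvalues of $Q[\Sigma_e]$ are majorized by the vector $(\sum_s(\Sigma_e)_{ss}q_s^{(i)})_i$. Convexity of $K$ and (1) then give $\mathsf D(Q)\ge\mathbb E\,\mathsf D({\rm diag}\,q)$. This proves the formula.

By convex duality,

$$R(D)=\max_{\lambda\ge0}\ \min_{q\in[0,1)^k}\big\{\mathsf R({\rm diag}\,q)+\lambda(\mathsf D({\rm diag}\,q)-D)\big\}.$$

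Convexity and Theorem 3 let us restrict to $\lambda\le2R_{\rm wf}(2D;\bar\Sigma)/D$. Comparison with $q=0$ restricts $q$ to $\mathsf R({\rm diag}\,q)\le\lambda K(1)$. On these ranges the objective has a computable Lipschitz constant, so a grid search computes $R(D)$. ∎

## B Proof of Theorem 6

All constants in $O(\cdot)$, and $C_1,C_2$, are absolute.

### B.1 The data law

Let $\eta>0$ be a small rational, to be fixed in terms of $\gamma$. Put

$$t=\eta^2,\qquad\epsilon=t^8,\qquad\alpha=1-\frac{t^2}3,\qquad\beta=\frac12+\frac{2t}3,\qquad H=\begin{pmatrix}\alpha&\frac45\beta t\\ \frac45\beta t&\alpha\end{pmatrix}.$$

The values of $\alpha$ and $\beta$ are chosen so that

$$q+\frac{q^2}2+\frac{q^3}3=\alpha q+\beta q^2+\frac13q(q-t)^2.\tag{5}$$

Let $\tilde\pi$ be a rational within $t^4$ of $\pi$. Taking disjoint copies of the spin system changes no ${\rm val}_n$, so we may assume $m\ge t^{-5}$.

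There are $k=2m+1$ input blocks. They are labeled $0$ and $(u,\sigma)$, where $u$ is a site and $\sigma=\pm1$. Let $E_s$ be the diagonal matrix unit at label $s$. Let $\bar H$ be the matrix of trace one that has the block $H/(2\alpha m)$ on each pair $(u,+),(u,-)$ and is zero elsewhere. Write $\sigma'=\sigma\,{\rm sgn}(J_{uv})$.

The mixture has the following components.

| Type | Index | Covariance $\Sigma_e$ | Weight $\omega_e$ |
|---|---|---|---|
| anchor | $0$ | $(1-\epsilon)E_0+\epsilon\bar H$ | $2\alpha m/(\tilde\pi\epsilon)$ |
| site | $(u,\sigma)$ | $E_{u\sigma}$ | $\beta+\frac53\eta t\,\sigma h_u$ |
| edge | $(u,v,\sigma)$ with $J_{uv}\ne0$ | $\frac12(E_{u\sigma}+E_{v\sigma'})$ | $\frac{100}9\eta t\,\lvert J_{uv}\rvert$ |

The pairs $(u,v)$ are ordered. Let $\Omega=\sum_e\omega_e$ and $\mu_e=\omega_e/\Omega$. For small $\eta$ this is a data law of the required form, and

$$\sum_{e\ne0}\omega_e(\Sigma_e)_{ss}\le\beta+13\eta t\le1\qquad\text{for every label }s.\tag{6}$$

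For an overlap $Q$ of width $n$, define

$$\Psi(Q)=4\pi\sum_e\omega_e\,\mathcal K(Q[\Sigma_e])+\frac1n\log\det(I-Q).$$

With $\lambda=2\pi\Omega/k$,

$$\mathsf R(Q)+\lambda\mathsf D(Q)=\frac{(\pi-2)\Omega-\Psi(Q)}{2k}.\tag{7}$$

It therefore suffices to find the maximum of $\Psi$ accurately.

### B.2 Reduction to a polynomial

Let $Q_u=tP_u$ be the $2n\times2n$ principal submatrix of $Q$ at site $u$. Denote its diagonal blocks by superscripts $\pm$ and its upper off-diagonal block by the superscript $\circ$. Define

$$\mathcal G(P)=\frac53\sum_{u,\sigma}\sigma h_u\|P_u^\sigma\|^2+\frac{100}9\sum_{u,v,\sigma}|J_{uv}|\,\Big\|\frac{P_u^\sigma+P_v^{\sigma'}}2\Big\|^2.$$

For a spin $S$, put

$$P(S)=\begin{pmatrix}\frac12I+\frac3{10}S&\frac25I\\[2pt]\frac25I&\frac12I-\frac3{10}S\end{pmatrix}.$$

Direct multiplication shows that $P(S)$ is an orthogonal projection, and its trace shows that it has rank $n$. For spins $\mathbf S=(S_u)_u$, let $Q^{\mathbf S}$ be the block diagonal overlap with $(1-\epsilon^2)I$ at label $0$ and $tP(S_u)$ at site $u$.

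**Lemma 3.** Let $A_0=(\pi-2)\omega_0-2\alpha m+\frac8{25}\beta t^2m$. Every overlap satisfies

$$\Psi(Q)\le A_0-\sum_u\Big(\frac{t^3}3\tau\big(P_u(P_u-I)^2\big)+2\beta t^2\big\|P_u^\circ-\tfrac25I\big\|^2\Big)+\eta t^3\mathcal G(P)+O(mt^4).$$

For $Q=Q^{\mathbf S}$, equality holds up to $O(mt^4)$.

*Proof.* We bound the three parts of $\Psi$ in turn.

*The anchor.* Let $Y=I-Q[\bar H]$. Then $0\preceq Y\preceq I$ and $Q[\Sigma_0]\preceq I-\epsilon Y$. By (1), and since $K$ is increasing and convex on $[0,1]$,

$$\mathcal K(Q[\Sigma_0])\le\tau(K(I-\epsilon Y))\le K(1)-K'(1-\epsilon)\,\epsilon\,\tau(Y).$$

We have $4\pi K'(1-\epsilon)=\pi-O(\sqrt\epsilon)=\tilde\pi+O(t^4)$. Also $2\alpha m\,\tau(Y)=2\alpha m-\sum_u\tau(Q_u[H])$. Hence

$$4\pi\omega_0\mathcal K(Q[\Sigma_0])\le(\pi-2)\omega_0-2\alpha m+\sum_u\Big(\alpha\,\tau(Q_u)+\frac85\beta t\,\tau(Q_u^\circ)\Big)+O(mt^4).\tag{8}$$

For $Q^{\mathbf S}$ we have $1-\tau(Q[\Sigma_0])\le\epsilon^2+\epsilon\tau(Y)$. The right side of (2) then gives the reverse of (8), up to $O(mt^4)$.

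*The other components.* For $p\ge4$, the map $Z\mapsto\tau(Z^p)$ is convex on positive semidefinite matrices. It does not increase when off-diagonal blocks are deleted. With (6), this gives

$$\sum_{e\ne0}\omega_e\,\tau(Q[\Sigma_e]^p)\le\sum_{u,\sigma}\tau((Q_u^\sigma)^p)\le\sum_u\tau(Q_u^p).$$

Therefore (1) yields

$$4\pi\sum_{e\ne0}\omega_e\mathcal K(Q[\Sigma_e])\le\beta\sum_u\big(\tau(Q_u^2)-2\|Q_u^\circ\|^2\big)+\eta t^3\mathcal G(P)+\sum_u\sum_{p\ge4}\frac{\tau(Q_u^p)}p.\tag{9}$$

By the first inequality in (1), the reverse holds if the last sum is omitted. For $Q^{\mathbf S}$, that sum is $O(mt^4)$.

*The determinant.* Fischer's inequality gives

$$\frac1n\log\det(I-Q)\le-\sum_u\sum_{p\ge1}\frac{\tau(Q_u^p)}p.\tag{10}$$

For $Q^{\mathbf S}$, the two sides differ by $2\log(1/\epsilon)$. This is $O(mt^4)$ because $m\ge t^{-5}$.

Now add (8), (9) and (10). The terms with $p\ge4$ cancel. Apply (5) to $Q_u$, and use

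$$\frac85\beta t\,\tau(Q_u^\circ)-2\beta\|Q_u^\circ\|^2=\frac8{25}\beta t^2-2\beta\big\|Q_u^\circ-\tfrac25tI\big\|^2.$$

This gives both claims. ∎

### B.3 Rounding to spins

The penalty in Lemma 3 vanishes at $P_u=P(S_u)$. The next lemma shows that it also controls the distance to such points, uniformly in $n$.

**Lemma 4.** Let $P\succeq0$ have size $2n$, and put

$$\delta(P)=\tfrac13\tau(P(P-I)^2)+\|P^\circ-\tfrac25I\|^2.$$

There is a spin $S$ of size $n$ with $\|P-P(S)\|^2\le C_1\delta(P)$.

*Proof.* Write $\delta=\delta(P)$. For $x\ge0$ we have $x(x-1)^2\ge\frac12{\rm dist}(x,\{0,1\})^2$. Rounding the eigenvalues of $P$ therefore gives an orthogonal projection

$$T=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}\qquad\text{with}\qquad\|P-T\|^2\le6\delta.$$

It follows that $\|B-\frac25I\|=O(\sqrt\delta)$. All blocks of $T$ have operator norm at most one. The equation $T^2=T$ gives $AB+BC=B$ and $A-A^2=BB^T$. Replacing $B$ by $\frac25I$ in these two identities gives

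$$\|A+C-I\|=O(\sqrt\delta),\qquad\|(A-\tfrac15I)(A-\tfrac45I)\|=O(\sqrt\delta).$$

For real $x$, we have $|(x-\frac15)(x-\frac45)|\ge\frac3{10}{\rm dist}(x,\{\frac15,\frac45\})$. Take $S={\rm sgn}(A-\frac12I)$, with ${\rm sgn}(0)=1$. Then $\|A-\frac12I-\frac3{10}S\|=O(\sqrt\delta)$. Each block of $T$ is now within $O(\sqrt\delta)$ of the corresponding block of $P(S)$. ∎

For the matrices $P_u=P(S_u)$, expanding the squares gives

$$\sum_\sigma\sigma\|P_u^\sigma\|^2=\frac35\tau(S_u),\qquad\sum_\sigma\Big\|\frac{P_u^\sigma+P_v^{\sigma'}}2\Big\|^2=\frac{59}{100}+\frac9{100}{\rm sgn}(J_{uv})\,\tau(S_uS_v).$$

At these matrices, therefore,

$$\mathcal G=m\mathcal H(\mathbf S)+g_0,\qquad g_0=\frac{59}9\sum_{u,v}|J_{uv}|.\tag{11}$$

Now let $Q$ be any overlap of width $n$. Choose $S_u$ by Lemma 4, and put $\rho_u=\|P_u-P(S_u)\|$. Each term of $\mathcal G$ is the squared norm of a matrix that has norm at most one at the rounded point. A perturbation of norm $\rho$ changes such a squared norm by at most $2\rho+\rho^2$. The coefficients involving any one site have bounded absolute sum. Thus

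$$\mathcal G(P)\le m\,{\rm val}_n+g_0+O\Big(\sum_u(\rho_u+\rho_u^2)\Big).$$

Since $2\beta t^2\ge t^3$, the penalty at site $u$ in Lemma 3 is at least $t^3\rho_u^2/C_1$. For small $\eta$ and all $\rho\ge0$,

$$-\rho^2/C_1+O(\eta(\rho+\rho^2))\le O(\eta^2).$$

Put $A_1=A_0+\eta t^3g_0$, and recall that $t=\eta^2$. Lemma 3 and (11) now give

$$\Psi(Q)\le A_1+m\eta^7({\rm val}_n+C_2\eta),\qquad\Psi(Q^{\mathbf S})\ge A_1+m\eta^7(\mathcal H(\mathbf S)-C_2\eta).\tag{12}$$

The first inequality holds for every overlap of width $n$, and the second for every choice of spins.

### B.4 Choosing the rate and distortion

Fix $\eta$ small enough for the preceding steps and so that $C_2\eta\le\gamma/4$. All the overlaps $Q^{\mathbf S}$ have the same rate,

$$r_0=\frac1{2k}\Big(2\log\frac1\epsilon+m\log\frac1{1-t}\Big).$$

Let $\theta=m\eta^7/(2k)$, so that $\eta^7/6\le\theta\le\eta^7/4$. Define $D_0$ by

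$$r_0+\lambda D_0=\frac{(\pi-2)\Omega-A_1}{2k}-\theta\Big(\mathcal H_*-\frac\gamma4\Big).$$

Equations (7) and (12) have two consequences.

- If $\mathcal H(\mathbf S)\ge\mathcal H_*$, then $\mathsf D(Q^{\mathbf S})\le D_0$.
- If ${\rm val}_n\le\mathcal H_*-\gamma$, then every overlap of width $n$ satisfies $\mathsf R(Q)+\lambda\mathsf D(Q)\ge r_0+\lambda D_0+\theta\gamma/2$.

We check that $D_0>0$. For any $\mathbf S$, the bounds $|\mathcal H(\mathbf S)|\le1$ and $|\mathcal H_*|\le1$ give $\lambda D_0\ge\lambda\mathsf D(Q^{\mathbf S})-3\theta$. By (2), the site components alone give $\lambda\mathsf D(Q^{\mathbf S})\ge(\pi-2)(1-t)/6$. This exceeds $3\theta$ for small $\eta$.

The numbers $r_0$, $D_0$ and $\lambda$ can be computed to any accuracy from the input. Choose rationals

$$r\in\Big(r_0,\ r_0+\frac{\theta\gamma}8\Big),\qquad D\in\Big(D_0,\ D_0+\frac{\theta\gamma}{8\lambda}\Big).$$

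Then (a) and (b) hold with $c=\gamma\eta^7/24$. ∎

## C Proof of Lemma 1

In a two-player game, a referee draws questions $(x,y)$ from a rational distribution $\nu$ on a finite set. The players return answers $a,b\in\{1,\dots,A\}$, and a table specifies which tuples $(x,y,a,b)$ lose.

By a *strategy* we mean positive semidefinite complex matrices $M_{xa}$ and $M_{yb}$, of a common finite size, with $\sum_aM_{xa}=\sum_bM_{yb}=I$. The answers $(a,b)$ occur with probability $\tau(M_{xa}M_{yb})$, where $\tau$ is the normalized trace. These are the quantum strategies that use a maximally entangled state. A strategy is *projective* if all its matrices are orthogonal projections.

We use the following published result. It is due to Ji et al. (2020), with constant answer size by Dong et al. (2024, Theorem 6.10). For this form of completeness, see Culf and Mastel (2025) and Taller and Vidick (2025, Section 3.1).

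**Theorem 7.** There are constants $A\in\mathbb N$ and $\zeta>0$, and an algorithm that maps each Turing machine $M$ to a game with $A$ answers per player, with the following property. If $M$ halts, some projective strategy never loses. Otherwise every strategy loses with probability at least $\zeta$.

**Uniform marginals.** Write $\nu$ as the uniform distribution on a list $(x_j,y_j)_{j\le N}$, with repetitions. Modify the game as follows. After drawing $(x,y)$, the referee sends the first player a uniform index $j$ with $x_j=x$. Independently, it sends the second player a uniform index $j'$ with $y_{j'}=y$. Answers are judged as before.

A perfect projective strategy lifts to the new game. Conversely, averaging over indices turns any strategy for the new game into one for the old game with the same losing probability. So we may assume that each player's question is uniform on a set of size $N$. We take the two sets to be disjoint.

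**The spin system.** Introduce a site $(z,a)$ for each question $z$ and answer $a$, so that $m=2NA$. Given spins, put $\Pi_{za}=(I+S_{za})/2$ and $B_z=\sum_a\Pi_{za}$. Define

$$\mathcal E=\frac1{2N}\sum_z\|B_z-I\|^2+\sum_{x,y}\nu(x,y)\sum_{(a,b)\text{ losing}}\tau(\Pi_{xa}\Pi_{yb}).$$

Both sums are nonnegative. Expand them using $S_{za}^2=I$. The result is a constant of size $O(A^2)$, plus terms $\tau(S_u)$ and terms $\tau(S_uS_v)$ with $u\ne v$.

Because the marginals are uniform, the coefficients involving any one site have absolute sum $O(A/N)=O(A^2/m)$. Hence, for an integer $C_A$ depending only on $A$, we can compute a spin system and a rational $\mathcal H_*\in[-1,1]$ with

$$\mathcal E=C_A(\mathcal H_*-\mathcal H).$$

**If $M$ halts.** Take a perfect projective strategy, and replace each of its matrices $Z$ by

$$\begin{pmatrix}{\rm Re}\,Z&-{\rm Im}\,Z\\{\rm Im}\,Z&{\rm Re}\,Z\end{pmatrix}.$$

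This map preserves sums, products, adjoints and the real part of the normalized trace. It produces real projections with $\mathcal E=0$. Thus ${\rm val}_n\ge\mathcal H_*$ for some $n$.

**If $M$ does not halt.** Take any spins, and put $\xi_z=\|B_z-I\|$. Define $T_z=\max(B_z,1)^{-1/2}$ by functional calculus. Then $0\preceq T_z\preceq I$ and $\|T_z-I\|\le\xi_z$.

Set $M_{za}=T_z\Pi_{za}T_z$. These matrices sum over $a$ to $\min(B_z,1)$. Adding the positive part $(I-B_z)_+$ to $M_{z1}$ therefore gives a strategy, and it satisfies $\|M_{za}-\Pi_{za}\|\le3\xi_z$. By Theorem 7 and the Cauchy–Schwarz inequality,

$$\zeta\le\mathcal E+3A^2\,\mathbb E_\nu(\xi_x+\xi_y)\le\mathcal E+6A^2\sqrt{\mathcal E}.$$

So $\mathcal E\ge(\zeta/(7A^2))^2$ for spins of every size. The lemma holds with any positive rational $\gamma\le(\zeta/(7A^2))^2/C_A$. ∎
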